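# A PARENT-PRESERVING FORM OF MEEK'S CONJECTURE AND GREEDY SEARCH WITH BACKGROUND KNOWLEDGE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Greedy search over equivalence classes of DAGs or chain graphs (CGs) rests on *Meek's conjecture*, now a theorem: two nested models are joined by a sequence of single edge deletions. The known constructions may pass through arrows that belong to neither graph, and so may violate background knowledge. We prove that the sequence can be chosen so that every vertex always has either a subset of its initial parents or exactly its final parents. This holds for LWF CGs under every *labelled block ordering*, and it holds within the class of DAG models if these are represented by CGs. Hence any set of forbidden arrows, and more generally any restriction on parent sets that is closed under taking subsets, can be imposed on *largest chain graphs*, or their block-ordered analogues, without trapping backward search. For Gaussian data, and knowledge that permits every parent set drawn from earlier blocks, we derive a two-phase greedy search that respects the knowledge in this sense at every step. It recovers the true model in the large-sample limit when the distribution is faithful to a graph that agrees with the ordering and the knowledge.

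## 1 INTRODUCTION

A graph with vertex set $V$ specifies a statistical model for a random vector $X_V$ once a Markov property has been chosen. We use the LWF Markov property for *chain graphs* (CGs), which include *directed acyclic graphs* (DAGs) and *undirected graphs* (UGs); see Lauritzen (1996). Different graphs may specify the same model. An equivalence class of DAGs is usually represented by its *essential graph* (Andersson *et al.* (1997a)), and one of CGs by its *largest chain graph* (Frydenberg (1990)).

Something about the graph is often known before the data are seen. The variables may come in ordered blocks (Wermuth and Lauritzen (1990)), and a *labelled block ordering* (Roverato and La Rocca (2006)) also prescribes the type of graph inside each block. La Rocca and Roverato (n.d.) gave a one-pass construction of the corresponding representatives, the $\mathcal B$*-essential graphs*, for repeated use in structural learning. Much knowledge is not of this form: individual arrows may be forbidden or required (Meek (1995)), or the number of parents may be bounded.

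Greedy equivalence search adds edges until the model contains the true distribution, and then deletes edges. The second phase succeeds because any two nested models are joined by single edge deletions. This was conjectured by Meek (1997), and proved by Chickering (2002) for DAGs and by Peña (2011) for CGs; see also Peña *et al.* (2014). These proofs do not respect background knowledge. For instance, between $x\to y\to z$ and the complete DAG with ordering $z,x,y$, both pass through the arrow $x\to z$, which belongs to neither graph. Larsen *et al.* (2025) proved the consistency of a greedy search for DAGs under a block ordering, and left general knowledge open. Ejaz and Bareinboim (2025) use knowledge to rank the moves without excluding any. The earlier result closest to ours is due to Chickering and Meek (2015). They show, for DAGs, that a deletion can be chosen so that a hereditary, equivalence-invariant property of the true graph holds on the endpoints of the deleted edge and their common descendants. Their theorem does not assert the property for the whole graph.

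In this paper we show that nested models are joined by a sequence in which no vertex ever has a parent set other than a subset of its initial one, or its final one. The construction visits each chain component of the larger model once, and keeps an undirected layer between the part that still comes from one graph and the part that already comes from the other. It follows that backward search over CGs can enforce any restriction on parent sets that is closed under taking subsets. The same is true of backward search over DAG models, provided that the restriction is checked on the largest chain graph. This is weaker than asking for a DAG that satisfies the restriction, and Example 1 shows that the stronger requirement can trap the search.

Section 2 defines the models admitted by given knowledge. Section 3 contains the construction and the main theorem. Section 4 derives a greedy search and proves its consistency for Gaussian data.

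## 2 ADMISSIBLE MODELS

We refer to Lauritzen (1996) for chain components, moral graphs and graphoids. Let $n=|V|$. For a CG $\mathcal G$ we write $\mathrm{pa}_{\mathcal G}$, $\mathrm{ne}_{\mathcal G}$ and $\mathrm{bd}_{\mathcal G}=\mathrm{pa}_{\mathcal G}\cup\mathrm{ne}_{\mathcal G}$ for parents, neighbours and boundary, $\mathcal G_A$ for an induced subgraph, and $\mathcal G^m$ for the moral graph. A set is *ancestral* if it contains the boundary of each of its vertices, and $\mathrm{an}_{\mathcal G}(S)$ is the smallest ancestral set containing $S$. A chain component is *terminal* if no arrow leaves it. In a UG, the *neighbourhood* of a set consists of the vertices outside it that are adjacent to it.

Let $I(\mathcal G)$ be the set of statements $X\perp Y\mid Z$ such that $Z$ separates $X$ from $Y$ in $(\mathcal G_{\mathrm{an}(X\cup Y\cup Z)})^m$. Two CGs are *equivalent* if they have the same statements, and an equivalence class $[\mathcal G]$ is called a *model*. We write $\mathcal G\le\mathcal H$, and likewise for models, if $I(\mathcal H)\subseteq I(\mathcal G)$. Deleting an edge gives a strictly smaller model.

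The *closure graph* of a chain component $C$ is the UG on $C\cup\mathrm{pa}(C)$ obtained by dropping directions and making $\mathrm{pa}(C)$ complete. For chain components $A$ and $D$, the *meta-arrow* $A\rightrightarrows D$ is the set of arrows from $A$ to $D$, when this is nonempty. It is *insubstantial* if $\mathrm{pa}(D)\cap A$ is complete and $\mathrm{pa}(D)\setminus A\subseteq\mathrm{pa}(\alpha)$ for every $\alpha\in\mathrm{pa}(D)\cap A$. *Merging* it means turning its arrows into lines.

Conversely, let $E$ be a connected proper subset of a chain component $C$, with complete neighbourhood in the closure graph of $C$. *Splitting off* $E$ means turning the lines between $C\setminus E$ and $E$ into arrows pointing at $E$. The set $C\setminus E$ remains connected and $C\setminus E\rightrightarrows E$ is insubstantial, so splitting undoes a merging.

We use the following known facts.

**(F1)** Two CGs are equivalent if and only if they have the same adjacencies and the same minimal complexes, that is, induced subgraphs $\alpha\to\gamma_1-\cdots-\gamma_r\leftarrow\beta$ with $r\ge1$ (Frydenberg (1990)).

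**(F2)** Merging an insubstantial meta-arrow gives an equivalent CG (Roverato (2005), Studený *et al.* (2009)).

**(F3)** $I(\mathcal G)$ is a graphoid (Studený and Bouckaert (1998)). Fix a *dependence chain* for $\mathcal G$: an ordered partition of $V$ into boxes, with lines inside boxes and arrows pointing to later boxes. A graphoid contains $I(\mathcal G)$ if and only if it contains $\alpha\perp\beta\mid Q\setminus\{\alpha,\beta\}$ for all nonadjacent $\alpha,\beta$, where $Q$ is the union of the boxes up to the last one meeting $\{\alpha,\beta\}$ (Lauritzen (1996), Theorem 3.34).

**(F4)** Gluing two chordal graphs along a complete set gives a chordal graph. Outside any complete proper subset of a chordal graph there is a vertex with complete neighbourhood. If $\Gamma'\subsetneq\Gamma$ are chordal graphs on the same vertices, then some edge of $\Gamma$ not in $\Gamma'$ can be deleted leaving $\Gamma$ chordal (Rose *et al.* (1976), Lauritzen (1996), Chapter 2).

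A labelled block ordering $\mathcal B=(V_i^{\ell_i})_{i=1}^k$ is an ordered partition of $V$ with labels $\ell_i\in\{u,d,g\}$. A $\mathcal B$*-CG* is a CG in which edges between blocks are arrows pointing to the later block, every $u$-block induces a UG, and every $d$-block induces a DAG. A single $d$-block gives all DAGs, and a single $g$-block gives all CGs.

Let $\mathcal B^\circ$ be $\mathcal B$ with every label $d$ replaced by $g$. In a $\mathcal B^\circ$-CG $\mathcal G$, merge insubstantial meta-arrows inside blocks until none is left. The result $\mathcal G^\circ$ is the $\mathcal B^\circ$-essential graph, and depends only on $[\mathcal G]$ (Roverato and La Rocca (2006)). When there is a single block, $\mathcal G^\circ$ is the largest chain graph.

**Definition 1.** A *loose* $\mathcal B$-CG is a $\mathcal B^\circ$-CG in which every chain component lying in a $d$-block has a chordal closure graph.

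Loose graphs describe no new models. For a single block this is due to Andersson *et al.* (1997b).

**Lemma 1.** *A $\mathcal B^\circ$-CG is loose if and only if it is equivalent to a $\mathcal B$-CG.*

*Proof.* Let $A\rightrightarrows D$ be insubstantial. Then $\mathrm{pa}(D)$ is complete in the closure graph of $A$. After merging, the closure graph of $A\cup D$ consists of those of $A$ and $D$ glued along $\mathrm{pa}(D)$, so it is chordal exactly when they both are. Hence $\mathcal G$ is loose exactly when $\mathcal G^\circ$ is, and looseness depends only on the model. Since every $\mathcal B$-CG is loose, this proves one implication.

For the other, let $C$ be a chain component with at least two vertices in a $d$-block of a loose graph. By (F4), some vertex of $C$ has complete neighbourhood in the closure graph, and can be split off. Repeating this gives an equivalent $\mathcal B$-CG. ∎

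**Definition 2.** *Background knowledge* consists of a set $R$ of unordered pairs of vertices and, for every vertex $v$, a nonempty family $\mathcal P_v$ of subsets of $V\setminus\{v\}$ that is closed under taking subsets. A CG *obeys* the knowledge if all pairs in $R$ are adjacent and $\mathrm{pa}(v)\in\mathcal P_v$ for every $v$. A model is *admissible* if it contains a loose $\mathcal B$-CG that obeys the knowledge.

The families $\mathcal P_v$ can express forbidden arrows, bounds on the number of parents, and mutually exclusive parents. A required arrow of a DAG is expressed by requiring the adjacency and forbidding the opposite arrow. The knowledge does not forbid lines.

Merging only shrinks parent sets. Hence the model of a loose $\mathcal B$-CG $\mathcal G$ is admissible exactly when $\mathcal G^\circ$ obeys the knowledge, which one run of the algorithm of La Rocca and Roverato decides. Without $d$-blocks, the admissible models are exactly those containing a $\mathcal B$-CG that obeys the knowledge. With $d$-blocks there may be more, although a model with a forbidden arrow in a minimal complex is always excluded. Some enlargement is needed.

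**Example 1.** Take a single $d$-block and forbid only $x\to z$. Let $\mathcal G$ be
$$p\to x\to c\leftarrow h\to z\leftarrow q.$$
Let $\mathcal H$ be the DAG with ordering $p,q,c,z,x,h$ and all forward arrows except $p\to q$, $q\to c$ and $p\to h$. Neither graph contains $x\to z$, and $\mathcal G\le\mathcal H$ by (F3).

There are four DAGs in $[\mathcal H]$, obtained by reversing or not reversing each of $p\to c$ and $z\to x$. Chickering (2002) showed that a larger DAG can be turned into a smaller one by arrow deletions and equivalence-preserving reversals. So a DAG model between $[\mathcal G]$ and $[\mathcal H]$, with one edge fewer than $\mathcal H$, arises by deleting from one of these four DAGs an arrow $\alpha\to\beta$ such that $\alpha\perp\beta\mid\mathrm{pa}(\beta)\setminus\{\alpha\}$ belongs to $I(\mathcal G)$.

Reading separations along the path $\mathcal G$ shows that only $q\to x$ and $p\to z$ qualify, and only after $z\to x$ has been reversed. The first deletion creates the complex $x\to z\leftarrow q$. The second keeps the complex $p\to x\leftarrow q$ and makes $p$ and $z$ nonadjacent. In both cases every equivalent DAG contains $x\to z$. Thus a backward search that insists on a DAG obeying the knowledge is trapped at $[\mathcal H]$. The second model is admissible, however, because $\{x\}\rightrightarrows\{z\}$ is insubstantial in it.

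## 3 TRANSFORMATION OF NESTED MODELS

Throughout this section $\mathcal G\le\mathcal H$ are loose $\mathcal B$-CGs. We first describe graphs that combine an initial part of $\mathcal H$ with a final part of $\mathcal G$, and then an algorithm that passes through such graphs from $\mathcal H$ to $\mathcal G$.

### 3.1 SPLICED GRAPHS

**Definition 3.** Let $U$ be ancestral in $\mathcal H$, let $A\supseteq U$ be ancestral in $\mathcal G$, and put $W=A\setminus U$. Let $\Gamma_0$ be the graph $(\mathcal G_A)^m$ with $U$ made complete. A *state* is a triple $(U,A,\Gamma)$, where $\Gamma\supseteq\Gamma_0$ is a UG on $A$. Its *spliced graph* has the following edges:

(a) the edges of $\mathcal H$ inside $U$;

(b) the edges of $\Gamma$ that meet $W$, taken as lines inside $W$ and as arrows from $U$ to $W$;

(c) the edges of $\mathcal G$ that meet $V\setminus A$.

The symbols $W$ and $\Gamma_0$ always refer to the current $U$ and $A$.

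Edges between $U$, $W$ and $V\setminus A$ point forward in this order, so the spliced graph is a CG. Its chain components are those of $\mathcal H$ inside $U$, the connected components of $\Gamma_W$, and those of $\mathcal G$ outside $A$. Components of the first and third kinds keep their closure graphs. Since $U$ is complete in $\Gamma$, the closure graph of a component of the second kind is an induced subgraph of $\Gamma$.

Call a state *tight* if $\Gamma=\Gamma_0$, or if $\Gamma$ is inclusion-minimal among the chordal graphs containing $\Gamma_0$. The next lemma is a standard property of minimal triangulations.

**Lemma 2.** *In a tight state, let $D\subseteq A$ have a complete neighbourhood $N$ in $\Gamma_0$. Then $N$ is also the neighbourhood of $D$ in $\Gamma$. If moreover $(\Gamma_0)_{D\cup N}$ is chordal, then it equals $\Gamma_{D\cup N}$.*

*Proof.* We may assume that $\Gamma$ is a minimal chordal supergraph. Gluing $\Gamma_{D\cup N}$ and $\Gamma_{A\setminus D}$ along $N$ gives a chordal graph between $\Gamma_0$ and $\Gamma$, which must be $\Gamma$. For the second claim, glue $(\Gamma_0)_{D\cup N}$ in place of $\Gamma_{D\cup N}$. ∎

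Two operations move the borders of $W$. To *absorb* a terminal chain component $C$ of $\mathcal H_U$, erase from $\Gamma$ every pair of vertices of $U$ that meets $C$ and is nonadjacent in $\mathcal H$, and then replace $U$ by $U\setminus C$. To *release* a terminal chain component $C$ of $\mathcal G_A$ that is disjoint from $U$, replace $A$ by $A\setminus C$ and $\Gamma$ by $\Gamma_{A\setminus C}$.

The following lemma is the only place where $\mathcal G\le\mathcal H$ is used.

**Lemma 3.** *Let $(U,A,\Gamma)$ be tight, with $A=\mathrm{an}_{\mathcal G}(U)$. Absorbing $C$ gives a state $(U',A,\Gamma')$ whose spliced graph is obtained from the previous one by merging insubstantial meta-arrows that point into $W$. If $\Gamma$ and the closure graph of $C$ are chordal, then so is $\Gamma'$.*

*Proof.* We first show:

$(*)$ *If $x\in C$ and $y\in U\setminus\{x\}$ are joined in $(\mathcal G_A)^m$ by an edge, or by a path with interior in $W$, then they are adjacent in $\mathcal H$.*

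Since $A=\mathrm{an}_{\mathcal G}(U)$, the statement $x\perp y\mid U\setminus\{x,y\}$ is not in $I(\mathcal G)$, and hence not in $I(\mathcal H)$. As $U$ is ancestral in $\mathcal H$, the two vertices are adjacent in $(\mathcal H_U)^m$. Moralisation adds no edge at $x$, because $x$ has no children in $U$. This proves $(*)$.

By $(*)$, absorption erases no edge of $(\mathcal G_A)^m$. The set $U'=U\setminus C$ is ancestral in $\mathcal H$ and complete in $\Gamma'$, so $(U',A,\Gamma')$ is a state.

Let $D_1,\dots,D_r$ be the connected components of $(\Gamma_0)_W$, with neighbourhoods $N_1,\dots,N_r\subseteq U$ in $\Gamma_0$. These neighbourhoods are complete. By Lemma 2, the $D_t$ are the chain components of the old spliced graph inside $W$, and $N_t$ is the parent set of $D_t$. Any two vertices of $N_t$ are joined through $D_t$ in $(\mathcal G_A)^m$. By $(*)$, every vertex of $N_t\cap C$ is therefore adjacent in $\mathcal H$ to every other vertex of $N_t$.

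Thus $C\rightrightarrows D_t$ is insubstantial whenever $N_t$ meets $C$. The same conditions hold after $C$ has been merged with other components $D_{t'}$, since these are disjoint from $N_t$. Merging all such meta-arrows turns exactly the arrows from $C$ to $W$ into lines, and gives the new spliced graph.

Finally, $\Gamma'_U$ is the closure graph of $C$ glued to the complete graph on $U'$ along $\mathrm{pa}_{\mathcal H}(C)$. We have seen that each $N_t$ remains complete in $\Gamma'$. So $\Gamma'$ is obtained from $\Gamma'_U$ by gluing on the graphs $\Gamma_{D_t\cup N_t}$ along the sets $N_t$, and the last claim follows from (F4). ∎

**Lemma 4.** *Let $C$ be released from a tight state, and suppose that $\Gamma=\Gamma_0$ or that the closure graph of $C$ in $\mathcal G$ is chordal. The result is a state whose spliced graph either equals the previous one or is obtained from it by splitting off $C$.*

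*Proof.* The set $A\setminus C$ is ancestral in $\mathcal G$ and contains $U$, and its moral graph is contained in $\Gamma_{A\setminus C}$. So the result is a state.

As $C$ is terminal in $\mathcal G_A$ and disjoint from $U$, its neighbourhood in $\Gamma_0$ is the complete set $N=\mathrm{pa}_{\mathcal G}(C)$, and $(\Gamma_0)_{C\cup N}$ is its closure graph. By Lemma 2, or trivially if $\Gamma=\Gamma_0$, the edges of $\Gamma$ that meet $C$ are exactly those of $\mathcal G_A$. If $N\subseteq U$, the spliced graph does not change. Otherwise $C$ is a connected proper subset of a chain component inside $W$, with complete neighbourhood in the closure graph of that component, and the release splits it off. ∎

### 3.2 ALGORITHM FOR THE TRANSFORMATION OF $\mathcal H$ INTO $\mathcal G$

Algorithm 1 absorbs every chain component of $\mathcal H$ once and releases every chain component of $\mathcal G$ once. To *prune* $\Gamma$ during iteration $j$ means to delete edges of $\Gamma$ that are not in $\Gamma_0$, one at a time, for as long as possible. If $C_j$ lies in a $d$-block, only deletions that leave $\Gamma$ chordal are allowed.

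**Algorithm 1** Pseudo-code for the transformation of nested models

```
Input:  loose B-CGs G ≤ H
Output: the sequence of states visited

let C_1,...,C_m be the chain components of H, in a topological
    order that respects the order of the blocks
let U = A = V, and let Γ be the complete graph on V
for j = m down to 1 do
    absorb C_j
    prune Γ
    while A ≠ an_G(U) do
        release a terminal chain component of G_A disjoint from U
        prune Γ
    end while
end for
```

**Theorem 1.** *Let $\mathcal G\le\mathcal H$ be loose $\mathcal B$-CGs. There is a sequence $\mathcal H=\mathcal K_0,\mathcal K_1,\dots,\mathcal K_r=\mathcal G$ of loose $\mathcal B$-CGs such that*

(i) *each graph is obtained from the previous one by merging an insubstantial meta-arrow, by a splitting, or by deleting one edge;*

(ii) *for every $t$ and every vertex $v$,*
$$\mathrm{pa}_{\mathcal K_t}(v)\subseteq\mathrm{pa}_{\mathcal H}(v)\qquad\text{or}\qquad\mathrm{pa}_{\mathcal K_t}(v)=\mathrm{pa}_{\mathcal G}(v).$$

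*Proof.* We show by induction that every iteration of Algorithm 1 starts and ends in a tight state with $A=\mathrm{an}_{\mathcal G}(U)$, and that $\Gamma$ is chordal throughout the iterations belonging to $d$-blocks. The initial state is tight and has $A=U$.

Consider iteration $j$, with $C_j\subseteq V_i$. The set $V_1\cup\dots\cup V_i$ contains $U$ and is ancestral in $\mathcal G$, so it contains $A$. Also $U\setminus C_j$ contains all earlier blocks. Hence $W\subseteq V_i$ throughout the iteration. If $C_j$ is the last component of its block, the iteration starts with $A=U$ and $\Gamma$ complete. Otherwise the previous iteration belonged to the same block. In either case $\Gamma$ starts chordal if $\ell_i=d$.

Lemma 3 applies to the absorption, and $\Gamma$ stays chordal if $\ell_i=d$ because $\mathcal H$ is loose. Pruning ends in a tight state: we get $\Gamma=\Gamma_0$ if $\ell_i\ne d$, and a minimal chordal supergraph, by (F4), if $\ell_i=d$. Every pruned edge meets $W$, so its deletion removes one edge from the spliced graph.

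If $A\ne\mathrm{an}_{\mathcal G}(U)$, a topologically last chain component of $\mathcal G$ in $A\setminus\mathrm{an}_{\mathcal G}(U)$ is terminal in $\mathcal G_A$, so a release is possible. Any released component lies in $V_i$, and $\mathcal G$ is loose, so Lemma 4 applies. Release preserves chordality and shrinks $A$. The inner loop therefore ends in the required state, which completes the induction.

The first spliced graph is $\mathcal H$. The last has $U=A=\emptyset$ and is $\mathcal G$. List the distinct spliced graphs in order, together with the graphs between successive mergings in Lemma 3. This gives (i).

Now let $\mathcal K$ be one of the spliced graphs. A vertex of $U$ has its parents in $\mathcal H$, and a vertex outside $A$ has its parents in $\mathcal G$. A parent $u$ of $v\in W$ lies in $U$, and is adjacent to $v$ in $\mathcal H$ because no step adds an adjacency. As $U$ is ancestral in $\mathcal H$ and $v\notin U$, that edge is $u\to v$. This proves (ii) for $\mathcal K$.

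In particular, every arrow of $\mathcal K$ is an arrow of $\mathcal G$ or of $\mathcal H$. Every line is a line of one of them or lies inside $W\subseteq V_i$. So $\mathcal K$ is a $\mathcal B^\circ$-CG, and it is loose by the description of its closure graphs in Section 3.1. The remaining graphs of the sequence arise from spliced graphs by mergings inside a block, which only remove parents of vertices in $W$. They satisfy (ii), and are loose by Lemma 1. ∎

**Remark.** For a single $g$-block, part (i) is the theorem of Peña (2011). For a single $d$-block it gives the theorem of Chickering (2002) at the level of models. Neither theorem was used in the proof.

**Corollary 1.** *For any labelled block ordering and any background knowledge, let $M<M'$ be admissible models. Then there is a decreasing sequence of admissible models from $M'$ to $M$, each obtained by deleting one edge from a graph in the previous model.*

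*Proof.* Apply Theorem 1 to loose graphs $\mathcal G\in M$ and $\mathcal H\in M'$ that obey the knowledge. By (ii), all parent sets in the sequence are permitted. By (i), every graph in it has all the adjacencies of $\mathcal G$, including those in $R$. ∎

## 4 GREEDY SEARCH WITH BACKGROUND KNOWLEDGE

Corollary 1 justifies backward search from any admissible model that contains the true distribution. We now supply a forward phase and make the moves explicit. In this section we assume
$$V_1\cup\dots\cup V_{i-1}\in\mathcal P_v\qquad\text{for every } i \text{ and every } v\in V_i. \tag{1}$$
This is no restriction when there is a single block.

### 4.1 INSERTIONS AND DELETIONS

The *initial model* is obtained by joining the pairs in $R$, with lines inside blocks and arrows between blocks, and then adding edges to make the closure graphs in $d$-blocks chordal. This graph has no arrow inside a block, so its model is admissible by (1). If $R$ is empty, it has no edges.

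When an inserted edge violates the knowledge, we enlarge the model further. The enlargement uses the device of Peña (2011) of adding edges until a meta-arrow can be merged. Nandy *et al.* (2018) also adapt the forward phase to a restricted search space, in their case one with restricted adjacencies.

**Lemma 5.** *Given a loose $\mathcal B$-CG $\mathcal K$ in which all pairs in $R$ are adjacent, an admissible model $M\ge[\mathcal K]$ can be found in polynomial time.*

*Proof.* Replace $\mathcal K$ by $\mathcal K^\circ$, and stop if it obeys the knowledge. Otherwise some vertex $v$ has $\mathrm{pa}(v)\notin\mathcal P_v$, and by (1) it has a parent in its own block. Let $D$ be the chain component of $v$. In a topological order respecting the blocks, let $A$ be the last chain component containing a parent of $D$. Then $A$ and $D$ lie in the same block, which is not a $u$-block.

Add the missing lines inside $\mathrm{pa}(D)\cap A$ and the missing arrows from $\mathrm{pa}(D)\setminus A$ to $\mathrm{pa}(D)\cap A$. In a $d$-block, also add lines inside $A$ and arrows from $\mathrm{pa}(A)$ to $A$ so that the closure graph of $A$ becomes chordal. All new edges respect the order of the components. The graph is thus a loose $\mathcal B$-CG in which $A\rightrightarrows D$ is insubstantial. Now repeat from the start. Each round reduces the number of chain components, so there are at most $n$ rounds. ∎

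To form the *insertions* from an admissible model, choose a $\mathcal B$-CG $\mathcal K$ in it, as in Lemma 1. Choose a dependence chain that refines $\mathcal B$, whose boxes are the $u$-blocks and the chain components of $\mathcal K$ in the other blocks. For each nonadjacent pair, add the edge prescribed by this chain and apply Lemma 5.

For deletions, represent the current model by $\mathcal H=\mathcal H^\circ$. Take a vertex $y$, a set $T\subseteq\mathrm{ne}_{\mathcal H}(y)$, and a vertex $x\in S=\mathrm{bd}_{\mathcal H}(y)\setminus T$. The *deletion* $(x,y,T)$ is *valid* if some $\mathcal B^\circ$-CG $\mathcal K$ equivalent to $\mathcal H$ has $\mathrm{bd}_{\mathcal K}(y)=S$. It then leads to the model of $\mathcal K-xy$, the graph with the edge between $x$ and $y$ removed. These moves are modelled on the operators of Chickering (2002).

**Lemma 6.** *The model reached by a valid deletion does not depend on $\mathcal K$. Validity can be decided, and a graph $\mathcal K$ found, in polynomial time.*

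*Proof.* Let $\mathcal K$ and $\mathcal K'$ both qualify. The graphoid $J=I(\mathcal K'-xy)$ contains $I(\mathcal K')=I(\mathcal K)$. By the local Markov property it also contains $y\perp x\mid S\setminus\{x\}$.

Order the chain components of $\mathcal K$ topologically, and let $Q$ be their union up to the component of $y$. The statement $y\perp Q\setminus(S\cup\{y\})\mid S$ is in $I(\mathcal K)$. Contraction and weak union then put $x\perp y\mid Q\setminus\{x,y\}$ in $J$. The other statements that (F3) requires for $\mathcal K-xy$ belong to $I(\mathcal K)$. Hence $I(\mathcal K-xy)\subseteq J$, and equality follows by symmetry.

For the second claim, let $D$ be the chain component of $y$ in $\mathcal H$, with closure graph $\Delta$. Start from $L=\mathrm{pa}_{\mathcal H}(D)\cup S\cup\{y\}$. While a connected component of $\Delta-L$ has two nonadjacent neighbours, add to $L$ a shortest path joining them through that component. Such a path is chordless. At the end, all components of $\Delta-L$ have complete neighbourhoods and can be split off in turn. If $L\cap T=\emptyset$, this gives a suitable $\mathcal K$.

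Conversely, suppose that a suitable $\mathcal K$ exists. It arises from $\mathcal H=\mathcal K^\circ$ by directing some lines. Put $Z=\mathrm{an}_{\mathcal K}(\{y\}\cup\mathrm{pa}_{\mathcal H}(D))$. The vertices of $T$ lie in $D$ and are children of $y$ in $\mathcal K$, so $Z\cap T=\emptyset$. Initially $L\subseteq Z$. It therefore suffices to show that a chordless path of $\Delta$ with both ends in $Z$ stays in $Z$.

If it does not, it has a subpath $a,w_1,\dots,w_r,b$ with $a,b\in Z$ and all $w_t\in D\setminus Z$. In $\mathcal K$ this is an induced path with $a\to w_1$ and $w_r\leftarrow b$, so it contains a minimal complex. By (F1) this is also a minimal complex of $\mathcal H$. Its two ends then lie in $\mathrm{pa}_{\mathcal H}(D)$ and are adjacent in $\Delta$, which contradicts chordlessness. ∎

### 4.2 ALGORITHM FOR THE SEARCH

Let the data be $N$ independent observations from a nonsingular Gaussian distribution $P$. A model $[\mathcal G]$ *contains* $P$ if $P$ satisfies all statements in $I(\mathcal G)$, and $P$ is *faithful* to $\mathcal G$ if it satisfies exactly these. The score of a model is its BIC: the maximised Gaussian log-likelihood minus $\tfrac12\log N$ times the number of edges. Following the idea of Chickering and Meek (2015), a parameter $s$ limits the deletions that are examined.

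**Algorithm 2** Pseudo-code for greedy search with background knowledge

```
Input:  data, B, knowledge satisfying (1), an integer s ≥ 0
Output: an admissible model

let M be the initial model
while some insertion from M increases the score do
    replace M by the best such model
end while
while some valid deletion (x,y,T) from M with |T| ≤ s leads to
      an admissible model with a higher score do
    replace M by the best such model
end while
return M
```

**Theorem 2.** *Under condition (1), Algorithm 2 visits only admissible models and scores $O(n^{s+4})$ models. For fixed $V$ and nonsingular Gaussian $P$, the following hold with probability tending to one as $N\to\infty$.*

(i) *The output contains $P$, whether or not the knowledge is correct.*

(ii) *If $s\ge n$, no admissible model strictly smaller than the output contains $P$.*

(iii) *If $P$ is faithful to a $\mathcal B$-CG $\mathcal G$ that obeys the knowledge, and no vertex of $\mathcal G$ has more than $s$ children, then the output is $[\mathcal G]$.*

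*Proof.* Admissibility holds by construction. The number of edges is strictly monotone in each phase, so each phase has $O(n^2)$ steps. A step examines $O(n^2)$ insertions or $O(n^{s+2})$ deletions.

Let $\kappa(M)$ be the least Kullback–Leibler divergence from $P$ to a nonsingular Gaussian distribution in $M$. The minimum is attained, and it is zero exactly when $M$ contains $P$. The maximised log-likelihood of $M$ falls short of that of the saturated model by $N\kappa(M)+o_P(N)$, and by $O_P(1)$ if $M$ contains $P$; compare Haughton (1988). There are finitely many models. So, with probability tending to one, $M$ scores higher than $M'$ whenever $\kappa(M)<\kappa(M')$, and whenever both contain $P$ and $M$ has fewer edges. We work on this event.

Suppose that the current model $M$ does not contain $P$, and consider the dependence chain used for its insertions. Parametrise the nonsingular Gaussian distributions by writing the conditional density of each box $b$, given the union $a$ of the earlier boxes, as proportional to
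$$\exp\left(-\tfrac12x_b^{\top}\Lambda_bx_b+x_b^{\top}\Theta_bx_a+h_b^{\top}x_b\right).$$
By (F3), $M$ is defined by setting to zero one coordinate for each nonadjacent pair. The expected log-likelihood under $P$ is concave on this open convex parameter set. Its maximiser over $M$ is not its global maximiser, so the partial derivative in one of the constrained coordinates is nonzero there. Adding the corresponding edge decreases $\kappa$, and the further enlargement in Lemma 5 cannot increase it. Hence the first phase stops only at a model containing $P$. The second phase only increases the score, so it never leaves such models. This proves (i).

For (ii) and (iii), let $\mathcal H=\mathcal H^\circ$ represent the output. Suppose that $\mathcal G$ is a loose $\mathcal B$-CG that obeys the knowledge, that its model contains $P$, and that $[\mathcal G]<[\mathcal H]$. Consider the first edge deleted by Algorithm 1, from a spliced graph $\mathcal K$ equivalent to $\mathcal H$. It joins some $y\in W$ to some $x\in\mathrm{bd}_{\mathcal K}(y)$. It is therefore the valid deletion $(x,y,T)$, where $T$ consists of the neighbours of $y$ in $\mathcal H$ that are children of $y$ in $\mathcal K$. These children lie outside $A$, so they are children of $y$ in $\mathcal G$.

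By Theorem 1, the resulting model is admissible and is at least $[\mathcal G]$. It contains $P$ and has one edge fewer than $\mathcal H$, so it has a higher score. If $|T|\le s$, this contradicts the termination of Algorithm 2. For $s\ge n$ this proves (ii). Under the assumptions of (iii), faithfulness and (i) give $\mathcal G\le\mathcal H$, and the bound on the number of children gives $|T|\le s$. Hence $[\mathcal H]=[\mathcal G]$. ∎

## REFERENCES

ANDERSSON, S.A., MADIGAN, D., PERLMAN, M.D. (1997a): A characterization of Markov equivalence classes for acyclic digraphs. *Annals of Statistics, 25*, 505–541.

ANDERSSON, S.A., MADIGAN, D., PERLMAN, M.D. (1997b): On the Markov equivalence of chain graphs, undirected graphs, and acyclic digraphs. *Scandinavian Journal of Statistics, 24*, 81–102.

CHICKERING, D.M. (2002): Optimal structure identification with greedy search. *Journal of Machine Learning Research, 3*, 507–554.

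CHICKERING, D.M., MEEK, C. (2015): Selective greedy equivalence search: finding optimal Bayesian networks using a polynomial number of score evaluations. arXiv:1506.02113.

EJAZ, A., BAREINBOIM, E. (2025): Less greedy equivalence search. arXiv:2506.22331.

FRYDENBERG, M. (1990): The chain graph Markov property. *Scandinavian Journal of Statistics, 17*, 333–353.

HAUGHTON, D.M.A. (1988): On the choice of a model to fit data from an exponential family. *Annals of Statistics, 16*, 342–355.

LA ROCCA, L., ROVERATO, A. (n.d.): Efficient construction of $\mathcal B$-essential graphs. Università degli Studi di Modena e Reggio Emilia.

LARSEN, T.E., EKSTRØM, C.T., PETERSEN, A.H. (2025): Score-based causal discovery with temporal background information. arXiv:2502.06232.

LAURITZEN, S.L. (1996): *Graphical Models*. Clarendon Press, Oxford.

MEEK, C. (1995): Causal inference and causal explanation with background knowledge. In: *Proceedings of the Eleventh Conference on Uncertainty in Artificial Intelligence*. Morgan Kaufmann, San Francisco, 403–410.

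MEEK, C. (1997): *Graphical Models: Selecting Causal and Statistical Models*. PhD thesis, Carnegie Mellon University.

NANDY, P., HAUSER, A., MAATHUIS, M.H. (2018): High-dimensional consistency in score-based and hybrid structure learning. *Annals of Statistics, 46*, 3151–3183.

PEÑA, J.M. (2011): Towards optimal learning of chain graphs. arXiv:1109.5404.

PEÑA, J.M., SONNTAG, D., NIELSEN, J.D. (2014): An inclusion optimal algorithm for chain graph structure learning. In: *Proceedings of the Seventeenth International Conference on Artificial Intelligence and Statistics*, 778–786.

ROSE, D.J., TARJAN, R.E., LUEKER, G.S. (1976): Algorithmic aspects of vertex elimination on graphs. *SIAM Journal on Computing, 5*, 266–283.

ROVERATO, A. (2005): A unified approach to the characterisation of equivalence classes of DAGs, chain graphs with no flags and chain graphs. *Scandinavian Journal of Statistics, 32*, 295–312.

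ROVERATO, A., LA ROCCA, L. (2006): On block ordering of variables in graphical modelling. *Scandinavian Journal of Statistics, 33*, 65–81.

STUDENÝ, M., BOUCKAERT, R.R. (1998): On chain graph models for description of conditional independence structures. *Annals of Statistics, 26*, 1434–1495.

STUDENÝ, M., ROVERATO, A., ŠTĚPÁNOVÁ, Š. (2009): Two operations of merging and splitting components in a chain graph. *Kybernetika, 45*, 208–248.

WERMUTH, N., LAURITZEN, S.L. (1990): On substantive research hypotheses, conditional independence graphs and graphical chain models (with discussion). *Journal of the Royal Statistical Society, Series B, 52*, 21–72.
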